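\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\begin{document}

\title{\bf Maximum Priority Matchings \\from Two Copies of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Turner showed that a maximum priority matching in a bipartite graph with $n$ vertices,
$m$ edges and $k$ priority classes can be found in $O(kmn^{1/2})$ time.
This note gives a simpler proof. We take two copies of the graph, link each vertex to its copy,
and delete the links one class at a time, augmenting to a maximum size matching after each class.
Correctness follows by counting unmatched vertices.
With a matching routine for general graphs, the same proof gives the same bound
for graphs that are not bipartite.
\end{abstract}

In the maximum priority matching problem~\cite{turner-a}, we are given a graph $G=(V,E)$
with $n$ vertices and $m$ edges, and a {\sl priority} $p(u)\in\{1,\ldots,n\}$ for each vertex $u$,
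where 1 is the highest. A matched vertex of priority $i$ contributes $w_i=n^{n-i}$ to the
{\sl priority score} of a matching, and we seek a matching of largest score.
Turner~\cite{turner-b} solved the problem in $O(kmn^{1/2})$ time when $G$ is bipartite and
$k$ different priorities occur. This is the theorem that we prove.
As usual with such bounds, isolated vertices are ignored, so that $n=O(m)$.

Turner's algorithm solves two flow problems per class and converts the flows back to matchings.
It rests on the characterization of optimal matchings by generalized augmenting paths
in~\cite{turner-a}. The simplest other route that we know comes from vertex-weighted matching.
One solves a separate problem for each side of the bipartition, then merges the two solutions using
the Mendelsohn-Dulmage theorem~\cite{md58}, which takes a case analysis of their symmetric difference.
Dobrian et al.~\cite{dhpa} describe this decomposition. It gives Turner's bound if each side is
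processed class by class with the Hopcroft-Karp algorithm~\cite{hk73}, and the more involved
online algorithm of Bosek et al.~\cite{blsz} can be substituted to remove the factor of $k$.
Spencer and Mayr~\cite{sm84} had earlier obtained a bound of $O(mn^{1/2}\log n)$ for
arbitrary vertex weights.

Our aim is a simpler proof, rather than a better bound.
We maintain one matching and make one pass over the classes, handling both sides at once.
There is no merging step, and no characterization of maximum priority matchings is needed.
The doubled graph that we use is borrowed from the standard reduction of maximum weight matching to
maximum weight perfect matching (see~\cite{dps}). The idea of carrying a matching through a sequence
of graphs, relying on augmentation to keep its vertices matched, is also familiar; it appears,
for example, in the rank-maximal matching algorithm of Irving et al.~\cite{ikmmp}.
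What we add is the deletion of links in priority order, and the count that justifies it.

Recall that an {\sl augmentation} exchanges the matching and non-matching edges on an
alternating path between two unmatched vertices. It never causes a matched vertex to become unmatched.
The only result needed for Turner's theorem is that of Hopcroft and Karp~\cite{hk73}.
\begin{quote}
In a bipartite graph with $n$ vertices and $m$ edges, any given matching can be turned into a
maximum size matching by a sequence of augmentations, in $O((m+n)n^{1/2})$ total time.
\end{quote}
(Their algorithm is usually started from the empty matching, but the analysis holds for any start.
Each phase takes linear time and increases the length of a shortest augmenting path.
A matching that is $r$ edges short of maximum size has $r$ vertex-disjoint augmenting paths,
so after $n^{1/2}$ phases only $O(n^{1/2})$ augmentations remain.)

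Let $G$ be bipartite, with sides $V_1$ and $V_2$. Let $G'=(V',E')$ be a disjoint copy of $G$;
a prime will always denote the copy of a vertex or set. Define the graph $H=(W,F)$ by
\begin{eqnarray*}
W &=& V\cup V' \\
F &=& E\cup E'\cup \{\{u,u'\} \;|\; u\in V\}
\end{eqnarray*}
and call $\{u,u'\}$ the {\sl link} of $u$. This graph is bipartite, with sides
$V_1\cup V_2'$ and $V_2\cup V_1'$. The algorithm maintains a matching $N$ in $H$, initially empty.
For each priority $i$ that occurs in $G$, in increasing order of $i$, it performs the following step.
\begin{quote}
Delete the links of the priority $i$ vertices from $H$ and from $N$.
Then augment $N$ until it is a maximum size matching of $H$.
\end{quote}
It returns $M=N\cap E$, which is a matching of $G$.
Sorting the vertices by priority takes $O(n\log n)$ time, and each of the $k$ steps is one
Hopcroft-Karp computation on a graph with $2n$ vertices and at most $2m+n$ edges.
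So the running time is $O(kmn^{1/2})$.

To prove correctness, let $S_i=\{u\in V \;|\; p(u)\leq i\}$. We claim that
{\sl for every $i$, $M$ matches as many vertices of $S_i$ as any matching of $G$ does.}
We may assume that priority $i$ occurs in $G$, since every non-empty set $S_i$ arises from such an $i$.
Let $d$ be the smallest number of vertices of $S_i$ left unmatched by a matching of $G$,
and let $L$ be a matching that attains it.

At the end of the step for priority $i$, the links remaining in $H$ are exactly those of the
vertices outside $S_i$. Hence
$$
L\;\cup\; L'\;\cup\;\{\{u,u'\} \;|\; \hbox{$u\in V\setminus S_i$ is not matched by $L$}\}
$$
is a matching of $H$, and it leaves exactly $2d$ vertices unmatched.
Since $N$ has maximum size, it leaves at most $2d$ vertices unmatched.
At least $d$ of these lie in $S_i'$, because no remaining link touches $S_i'$ and
$N\cap E'$ is a copy of a matching of $G$. Therefore at most $d$ of them lie in $S_i$.

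The vertices of $S_i$ that are matched at this point stay matched, because the links deleted later
do not touch $S_i$, and augmentations unmatch no vertex. Having no links, they are matched at
termination by edges of $E$. So $M$ leaves at most $d$ vertices of $S_i$ unmatched,
which proves the claim.

Finally, consider any matching of $G$, and let $c_i$ be the number of vertices of $S_i$ that it matches.
With $c_0=0$ and $w_{n+1}=0$, its priority score is
$$
\sum_{i=1}^n w_i(c_i-c_{i-1}) \;=\; \sum_{i=1}^n (w_i-w_{i+1})\,c_i .
$$
The coefficients on the right are non-negative and $M$ maximizes every $c_i$.
So $M$ is a maximum priority matching, and Turner's theorem is proved.

The existence of a matching that maximizes all the $c_i$ at once is also a consequence of
the matching matroid of Edmonds and Fulkerson~\cite{ef65}, but the argument above does not assume it.
Note too that bipartiteness was used only in order to apply the Hopcroft-Karp algorithm.
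The algorithm of Micali and Vazirani~\cite{mv80} (see also~\cite{ga17}) carries out the same phases of
augmentations in an arbitrary graph, again in linear time per phase.
Using it in each step gives a maximum priority matching in $O(kmn^{1/2})$ time for every graph,
with no change to the proof.

\end{document}
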